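# The Price of a Non-Exploding Loss: How Far Stab-SGD Can Be Improved on Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Stab-SGD [Robin et al., 2025] multiplies the step-size of SGD by the stability ratio of the gradient estimate. Its loss decreases in conditional expectation at every noise level, but its smooth convex rate is $T^{-1/3}$, against a minimax rate of $T^{-1/2}$. We show that this gap is the price of the guarantee. We allow arbitrary randomized methods, with unbiased finite-variance gradients and exact stability ratios, and constrain only the loss at the points they query. If that loss is a supermartingale, no method beats $T^{-1/3}$, even knowing the noise level and the horizon. Suppose instead that, at every noise level, the excess loss must stay below a large enough constant times the sum of the initial gap and the target accuracy. The optimal rate is then $T^{-2/5}$ if this is asked of the whole trajectory with probability $3/4$, and $T^{-3/7}$ up to logarithms if it is asked of the expected loss at each time. All lower bounds hold in dimension one.

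---

We study the minimization of a convex $\beta$-smooth loss $\mathcal L:\mathbb R^d\to\mathbb R$ from unbiased gradient estimates $G$. Robin et al. [2025] define the stability ratio $\mathrm{Stab}(G)=\|\mathbb E G\|^2/\mathbb E\|G\|^2$ and run SGD with step-size $\mathrm{Stab}(G)/\beta$. The resulting method needs neither the noise level nor the horizon, and its loss does not explode.

Its weak point is the rate $T^{-1/3}$ on convex losses with additive noise. The authors ask whether this can be improved without losing adaptivity (their footnote 5), and conjecture that accelerated noise-adaptive methods exist (their Sec. 4.1). They also count the absence of explosions among the requirements for a good schedule-free method. We determine how much improvement is compatible with that requirement.

**Related works.** With no constraint on the trajectory, the minimax noise term is $T^{-1/2}$ [Nemirovski and Yudin, 1983, Lan, 2012]. For the last iterate of SGD, Liu and Zhou [2023] improved the $T^{-1/3}$ rate of Bach and Moulines [2011] to $\tilde O(T^{-1/2})$, and Bai and Zhou [2026] found the optimal complexity of predetermined schedules. Carmon and Hinder [2024], Attia and Koren [2024] and Khaled and Jin [2024] bound the cost of unknown parameters in terms of the final error. None of these lower bounds constrains the loss along the way.

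The closest lower bound is that of Peng et al. [2026]. Under finite variance, they show that $2/5$ is the best time-uniform exponent for horizon-free rules that cannot advance on a zero gradient. They use rare Bernoulli spikes and a translated one-sided quadratic, and integrate a first-crossing event over the translation. Our Theorem 2(a) uses the same integration. Their barrier disappears when the horizon is known or when gradients are queried at a running average. Ours applies to every stable method, because the Bernoulli variable also hides the quadratic. Hiding information in this way is a device of Arjevani et al. [2019].

Batches of size $1/\mathrm{Stab}(G)$ are the norm test of Byrd et al. [2012]. Acceleration under the resulting relative noise is known [Vaswani et al., 2019, Zhu et al., 2025]. Zhu et al. count iterations for convex losses, and samples only for strongly convex ones. Our accelerated method combines these ingredients with random restarts, which give a last-iterate sample bound together with control of the whole trajectory.

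**Contributions.** Sec. 1 explains the obstruction and Sec. 2 defines three ways of forbidding explosions. Sec. 3 gives a lower bound for each, valid for all methods, and upper bounds with the same exponents. In particular, Stab-SGD is optimal among descent methods up to a universal constant. Proofs are in the appendix.

## 1 Hidden walls: why a stable method must be slow

Let $D$ bound the initial distance to a minimizer, let the variance be at most $\alpha\|\nabla\mathcal L\|^2+\sigma^2$, and let $\varepsilon$ be the target accuracy. Throughout,

$$\kappa=\frac{\beta D^2}{\varepsilon},\qquad \nu=1+\alpha+\frac{\sigma^2D^2}{\varepsilon^2}.$$

**Intuition.** Take $\beta=D=1$ and a one-dimensional loss with slope of order $-\varepsilon$. Let the oracle return $1/s$ times the gradient with probability $s\approx1/\nu$, and zero otherwise. The stability ratio is then $s$ whatever the loss. Now add a quadratic wall at an unknown position. Neither the ratio nor the zero answers reveal it, so a method that advances by $\ell$ between non-zero answers risks a loss of order $\ell^2$.

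Descent requires $\ell^2\lesssim\varepsilon\ell$. Staying near the initial loss requires $\ell^2\lesssim\varepsilon$. Doing so only on average requires $\ell^3\lesssim\varepsilon$, since the overshoot lasts a fraction $\ell$ of the run and its date can be randomized. In each case the journey takes $\nu/\ell$ queries.

Table 1: Optimal number of queries, for large $\kappa$ and a fixed stability factor $M\ge12$ (Definition 3). The last two rows assume $\alpha=0$ and $\sigma^2\ge\beta\varepsilon$.

| Constraint on the queried loss | Queries | Rate for $\sigma>0$ | Attained by |
|---|---|---|---|
| Descent | $\Theta(\kappa\,\nu)$ | $T^{-1/3}$ | Stab-SGD |
| Path-stable | $\Theta(\kappa^{1/2}\nu)$ | $T^{-2/5}$ | Theorem 3 |
| Mean-stable | $\tilde\Theta(\kappa^{1/3}\nu)$ | $T^{-3/7}$, up to logarithms | Theorem 4 |
| None (known) | $\Theta(\nu)$ | $T^{-1/2}$ | Lan [2012] |

## 2 Stable methods: three ways to forbid explosions

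**Definition 1** (Problem). A problem consists of a convex $\beta$-smooth loss with a minimizer $\theta^\star$, a starting point $\theta_0$, and an oracle. At $\theta$, the oracle returns a fresh sample $G$ with mean $\nabla\mathcal L(\theta)$ and finite variance, whose law depends only on $\theta$. It also returns the stability ratio, a number $S(\theta)\in[0,1]$ such that

$$S(\theta)\,\mathbb E\|G\|^2=\|\nabla\mathcal L(\theta)\|^2 .$$

Any value of $S$ is allowed where $G=0$ almost surely. We write $\delta=\mathcal L-\mathcal L(\theta^\star)$ and $\Delta_0=\delta(\theta_0)$. The *target class* $\mathcal P$ contains the problems with $\|\theta_0-\theta^\star\|\le D$ and $\mathbb V[G]\le\alpha\|\nabla\mathcal L(\theta)\|^2+\sigma^2$ for all $\theta$.

**Definition 2** (Method). A method queries $\theta_t$, receives $G_{t+1}$ and $S(\theta_t)$, and chooses $\theta_{t+1}$ by any measurable function of its observations and a random seed. The transcript up to and including $\theta_t$ generates $\mathcal F_t$. The method *solves* $\mathcal P$ in $T$ queries if $\mathbb P(\delta(\theta_T)\le\varepsilon)\ge3/4$ on every problem of $\mathcal P$.

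This covers momentum, clipping, averaging, restarts and mini-batches. A method may depend on $\beta,D,\alpha,\sigma,\varepsilon$ and $T$.

**Definition 3** (Descent and stability). Let $M\ge1$. A method is:

- a *descent method* if $\mathbb E[\mathcal L(\theta_{t+1})\mid\mathcal F_t]\le\mathcal L(\theta_t)$ for all $t$, on every problem of $\mathcal P$;
- *$M$-path-stable* if $\mathbb P\big(\sup_t\delta(\theta_t)>M(\Delta_0+\varepsilon)\big)\le1/4$ on every problem;
- *$M$-mean-stable* if $\sup_t\mathbb E\,\delta(\theta_t)\le M(\Delta_0+\varepsilon)$ on every problem.

The last two conditions must hold at all noise levels, which is where noise-adaptivity enters.

Under Stab-SGD, both $\delta(\theta_t)$ and $\|\theta_t-\theta^\star\|^2$ are supermartingales on every problem [Robin et al., 2025, Lemma A.1 and proof of Lemma A.6]. So Stab-SGD is a descent method and is $1$-mean-stable. It is also $4$-path-stable, by Ville's inequality: a non-negative supermartingale satisfies $\mathbb P(\sup_{u\ge t}X_u\ge a\mid\mathcal F_t)\le X_t/a$. By their Theorem 1 and Markov's inequality, it solves $\mathcal P$ in $O(\kappa\nu)$ queries when $\kappa\ge1$.

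### 2.1 An accelerated method with stability oracles

**Algorithm 1.** The inputs are $\beta$ and an integer $j_\star\ge0$. Epoch $j=0,1,\dots$ proceeds as follows.

1. Set $r=r_j=(2+|j-j_\star|)^{-2}$ and $q=2+2/r$. Draw $N_j$ uniformly from $\{1,\dots,2^j\}$.
2. Let $x_0=x_{-1}$ be the last point queried, or $\theta_0$ if $j=0$.
3. For $k=0,1,\dots$, set
$$y_k=x_k+\frac{k-1}{k+q}(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\frac r\beta\,\bar G_k,$$
where $\bar G_k$ averages a batch of $n_k=\lceil 2/S(y_k)\rceil$ queries at $y_k$.
4. End the epoch as soon as it has made $N_j$ queries, even within a batch.

Batches are long where the gradient is small compared with the noise. An interruption at a random query therefore tends to restart from a good point.

## 3 Complexity analysis

The lower bounds run a method on one reference problem and, with the same randomness, on copies with a wall. Stability on the copies limits the speed on the reference. Below, $c\in(0,1)$ and $C$ are universal constants.

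### 3.1 Lower bounds with stability oracles

**Theorem 1** (Descent methods). *Let $\kappa\ge1/c$ and $T\le c\,\kappa\nu$. There is a one-dimensional quadratic problem in $\mathcal P$ on which every descent method satisfies*

$$\mathbb P\Big(\min_{t\le T}\delta(\theta_t)\ge4\varepsilon\Big)\ge\frac12 .$$

*Descent is needed only on the one-dimensional problems of $\mathcal P$ that have $\Delta_0\le16\varepsilon$ and are $\mu$-strongly convex, with $\mu=32\varepsilon/D^2$.*

Since $\kappa\nu=(1+\alpha)\beta D^2/\varepsilon+\beta D^4\sigma^2/\varepsilon^3$, both terms in Theorem 1 of Robin et al. are optimal for descent methods. Substituting $D^2=32\varepsilon/\mu$ shows the same for the noise term $\beta\sigma^2/(\mu^2\varepsilon)$ of their strongly convex Theorem 2, once $\beta/\mu$ exceeds a constant.

**Theorem 2** (Stable methods). *Let $1\le M\le c\kappa$. Suppose that either*

*(a) the method is $M$-path-stable and $T\le c\,(\kappa/M)^{1/2}\nu$, or*

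*(b) the method is $M$-mean-stable and $T\le c\,(\kappa/M)^{1/3}\nu$.*

*Then $\mathbb P(\delta(\theta_T)\ge4\varepsilon)\ge1/2$ on a one-dimensional problem of $\mathcal P$. Stability is needed only up to time $T$, on one-dimensional problems with $\Delta_0\le16\varepsilon$ and bounded variance (possibly above $\sigma^2$).*

Every method with the minimax noise term must therefore explode on some problem. Indeed, suppose that a method solves $\mathcal P$ in at most $A\nu$ queries, with $1\le A\le c\kappa^{1/3}$. Part (b), with $M=c^3\kappa/A^3$, gives a problem on which its expected excess loss rises from at most $16\varepsilon$ to more than $c^3\beta D^2/A^3$.

### 3.2 Matching upper bounds

**Theorem 3** (Stable acceleration). *On every problem, Algorithm 1 satisfies*

$$\sup_t\mathbb E\,\delta(\theta_t)\le3\Delta_0,\qquad \mathbb P\big(\sup_t\delta(\theta_t)>M\Delta_0\big)\le3/M\quad\text{for all }M>0 .$$

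*For $T\ge1$, let $j_T=\lfloor\log_2(T+1)\rfloor-1$ and $\Lambda=(2+|j_T-j_\star|)^2$. On every problem of $\mathcal P$,*

$$\mathbb E\,\delta(\theta_T)\le C\,\beta D^2\Big(\frac{(1+\alpha)\Lambda}{T}\Big)^2+C\,(\beta D^6\sigma^4)^{1/5}\Big(\frac\Lambda T\Big)^{2/5}.$$

With $j_\star=j_T$, the method solves $\mathcal P$ in $O(\sqrt\kappa\,\nu)$ queries for $\kappa\ge1$, knowing only $\beta$ and $T$. This matches Theorem 2(a) for all $\alpha$ and $\sigma$. With $j_\star=0$, it knows only $\beta$, like Stab-SGD, and its last iterate has rate $T^{-2/5}\log^{4/5}T$.

**Theorem 4** (The full trade-off at high noise). *Let $\alpha=0$, $\sigma^2\ge\beta\varepsilon$, $2\le M\le\kappa$ and $p\in\{2,3\}$. Some method, depending on $\beta,D,\sigma,\varepsilon,M,p$, solves $\mathcal P$ in at most*

$$C\,(\kappa/M)^{1/p}\,\nu\log^3\kappa$$

*queries. It is $M$-path-stable if $p=2$, and $M$-mean-stable if $p=3$.*

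In this regime, both parts of Theorem 2 are tight up to logarithms, including their dependence on $M$.

**Note on scope.** The constraints concern the points where gradients are queried. They do not restrict a method that explores freely and protects only a separate output. The hard noise is sparse, as the finite-variance model of Robin et al. allows, and we claim no lower bound for light-tailed noise. The upper bounds use exact ratios, as their theorems do.

**Conclusion.** On smooth convex problems, the rate of Stab-SGD cannot be improved while keeping its descent property. Allowing a constant-factor overshoot raises the exponent from $1/3$ to $2/5$, and controlling only the mean loss raises it to $3/7$. Whether $3/7$ is attainable without knowing $D$ and $\sigma$ remains open.

## A Appendix

Replacing $\mathcal L$ by $\theta\mapsto\mathcal L(D\theta)/(\beta D^2)$, and rescaling $\varepsilon$ and $\sigma$ accordingly, preserves $\kappa$, $\nu$ and the stability ratios. We therefore take $\beta=D=1$, so that $\kappa=1/\varepsilon$.

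### A.1 The hard problems

Let $d=1$, $\theta_0=0$, $\mu=32\varepsilon\le1/2$, and

$$1/s=1+\alpha+\sigma^2/(8\mu)^2\ \ge\ 2^{-16}\nu .$$

The *reference loss* is $\mathcal L(\theta)=\frac\mu2(\theta-1)^2$. It equals $16\varepsilon$ at $0$ and is at least $4\varepsilon$ on $(-\infty,1/2]$. For a position $b\ge0$ and a slope cap $h>0$, the *walled loss* is

$$\mathcal L_b(\theta)=\mathcal L(\theta)+W(\theta-b),\qquad W(u)=\int_0^{u_+}\min(v/2,h)\,dv .$$

It is non-negative, $1$-smooth and $\mu$-strongly convex, with minimizer in $[0,1]$. Its minimum and its initial gap are at most $16\varepsilon$. Write $\delta_b$ for its excess loss.

Let $I=[0,1/2]$, and let $\xi_1,\xi_2,\dots$ be independent Bernoulli($s$) coins. For $F=\mathcal L$ or $F=\mathcal L_b$, the oracle returns

$$(G_{t+1},S)=\big(\xi_{t+1}F'(\theta_t)/s,\ s\big)\ \text{ if }\theta_t\in I,\qquad (G_{t+1},S)=\big(F'(\theta_t),\ 1\big)\ \text{ otherwise.}$$

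The variance on $I$ is $(1/s-1)F'(\theta)^2$, which is bounded. The problem belongs to $\mathcal P$ whenever $|F'|\le8\mu$ on $I$. In particular the reference problem does.

Run the method on all these problems with the same seed and coins. Write $\theta_t$ for the reference run, $\theta^b_t$ for the run on $\mathcal L_b$, and $m_t=\max_{u\le t}\theta_u$. Say that step $u$ *reveals* $b$ if $\theta_u>b$ and either $\xi_{u+1}=1$ or $\theta_u\notin I$.

**Lemma A.1** (Coupling). *If no step $u<t$ reveals $b$, the two runs have the same transcript up to $\theta_t$. Moreover, every event $A\subset\{m_t\le b\}$ determined by the reference transcript at time $t$ is also determined by the walled transcript at time $t$.*

*Proof.* At a non-revealing step, both oracles give the same answer, so the first claim follows by induction. The two oracles coincide on $(-\infty,b]$. Hence if either transcript stays in this half-line up to time $t$, the transcripts are equal. This gives the second claim. □

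### A.2 Lower bound for descent methods

Take $h=8\mu$, so that every walled problem lies in $\mathcal P$. Since $W\ge0$ is convex, its tangents at $2\mu$ and $16\mu$ give

$$W(u)\ge\mu(u-\mu),\qquad W(u)\ge8\mu\,(u-8\mu)_+ .\tag{1}$$

For $x\ge0$, let $[x]$ be the least multiple of $\mu$ that is at least $x$. Let $\rho=T\wedge\inf\{t:\theta_t>1/2\}$.

**Lemma A.2** (Long jumps cover little distance). *For a descent method, $O_t=(\theta_{t+1}-[m_t]-8\mu)_+$ satisfies $\mathbb E\sum_{t<\rho}O_t\le1/16$.*

*Proof.* On $A=\{t<\rho,\ [m_t]=b\}$, the runs on $\mathcal L$ and $\mathcal L_b$ agree up to $\theta_{t+1}$, and $W(\theta_t-b)=0$. By Lemma A.1, we may integrate the descent inequality for $\mathcal L_b$ over $A$:

$$\mathbb E\big[W(\theta_{t+1}-b)\mathbf 1_A\big]\le\mathbb E\big[(\mathcal L(\theta_t)-\mathcal L(\theta_{t+1}))\mathbf 1_A\big].$$

All terms are integrable by descent. Summing over $b$ and $t$, the right side telescopes to at most $\mathcal L(0)=\mu/2$. By (1), the left side is at least $8\mu\,\mathbb E\sum_{t<\rho}O_t$. □

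Now cut the run into stages. Set $\tau_0=0$. If $\tau_j<\rho$, stage $j$ starts at $\tau_j$, and we put

$$b_j=[\theta_{\tau_j}],\qquad\tau_{j+1}=\inf\{t:\theta_t>b_j+10\mu\}.$$

Note that $m_{\tau_j}=\theta_{\tau_j}$. The stage is *completed* if $\tau_{j+1}\le\rho$. Let $J\le T$ be the number of completed stages.

**Lemma A.3** (Few stages are completed). *For a descent method, $\mathbb E J+1\le\frac32(sT+1)$.*

*Proof.* Recall that $\mathcal L'\ge-\mu$ on $\mathbb R_+$. Let $\theta\in I$ and $b=[\theta]$. For $y\le\theta$ we have $\mathcal L_b(y)\ge\mathcal L_b(\theta)$. For $y\ge\theta$, (1) gives

$$\mathcal L_b(y)\ge\mathcal L(\theta)-\mu(y-\theta)+\mu(y-b-\mu)\ge\mathcal L_b(\theta)-2\mu^2 .$$

Hence $\delta_b(\theta)\le2\mu^2$. On the other hand, for $u\ge10\mu$,

$$\delta_b(b+u)\ge\mathcal L_b(b+u)-\mathcal L_b(b)\ge-\mu u+8\mu(u-8\mu)\ge6\mu^2 .$$

Call a completed stage *blind* if $\xi_{t+1}=0$ for all $\tau_j\le t<\tau_{j+1}$. Fix $t$ and $b$, and let $A=\{\tau_j=t<\rho,\ b_j=b\}$. If $A$ holds and stage $j$ is blind, then no step before $\tau_{j+1}$ reveals $b$. The supermartingale $\delta_b(\theta^b_u)$ then climbs from at most $2\mu^2$ at time $t$ to at least $6\mu^2$. By Lemma A.1 and Ville's inequality, this has probability at most $\mathbb P(A)/3$.

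At most $J+1$ stages start. Summing over $j,t,b$, the expected number of blind stages is therefore at most $(\mathbb EJ+1)/3$. Every other completed stage contains its own successful coin. Thus $\mathbb EJ\le sT+(\mathbb EJ+1)/3$. □

*Proof of Theorem 1.* If stage $j$ is completed and $t=\tau_{j+1}-1$, then $[m_t]\le b_j+10\mu$. So $\theta_{\tau_{j+1}}\le\theta_{\tau_j}+19\mu+O_t$. Also $m_\rho\le\theta_{\tau_J}+11\mu$. The two lemmas give

$$\mathbb E\,m_\rho\le19\mu(\mathbb EJ+1)+\tfrac1{16}\le\tfrac{57}2\,\mu(sT+1)+\tfrac1{16}.$$

This is at most $1/4$ when $\mu(sT+1)\le1/152$, which the hypotheses ensure for small $c$. By Markov's inequality, $m_\rho\le1/2$ with probability at least $1/2$. On that event $\rho=T$, and $\theta_0,\dots,\theta_T$ all have excess loss at least $4\varepsilon$. □

### A.3 Lower bounds for stable methods

Take $h=1/4$, so that $W(u)=u^2/4$ on $[0,1/2]$. On every walled problem, the threshold $M(\Delta_0+\varepsilon)$ is at most $17M\varepsilon$.

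*Proof of Theorem 2(a).* Let $\ell=12\sqrt{M\varepsilon}$, which is at most $1/4$ for small $c$. Let $b\in[0,1/4]$. For $\theta>b+\ell$,

$$\delta_b(\theta)\ge\ell^2/4-16\varepsilon>17M\varepsilon .$$

Let $Z=\{\theta_t:t<T,\ \xi_{t+1}=1\}$, so that $\mathbb E|Z|\le sT$. Suppose that $m_T>1/2$ and that $Z$ misses $(b,b+\ell]$. Then no step reveals $b$ before the reference run first exceeds $b+\ell$. The walled run exceeds $b+\ell$ at the same time, and so crosses its threshold. Path-stability gives

$$\mathbb P(m_T>1/2)\le\tfrac14+\mathbb P\big(Z\cap(b,b+\ell]\ne\varnothing\big).$$

Average over $b$ uniform in $[0,1/4]$. Each point of $Z$ accounts for a set of positions $b$ of length at most $\ell$. Hence $\mathbb P(m_T>1/2)\le\frac14+4\ell sT$, which is at most $1/2$ for small $c$. □

*Proof of Theorem 2(b).* Modify the construction by taking $I=\mathbb R_+$ and replacing $\mathcal L$ on $[2,\infty)$ by its tangent at $2$. Then $|\mathcal L'|\le\mu$ on $I$, and everything in Sec. A.1 except strong convexity remains valid. Define $z_0=0$ and

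$$X_t=\big(\min(\theta_t,\tfrac12)-z_t\big)_+,\qquad z_{t+1}=z_t+\xi_{t+1}X_t .$$

No step before $t$ reveals any $b\in(z_t,1/2)$, so $\theta^b_t=\theta_t$ for those $b$. Mean-stability gives

$$\mathbb E\,W(\theta_t^b-b)\le\mathbb E\,\mathcal L_b(\theta_t^b)\le16\varepsilon+17M\varepsilon\le33M\varepsilon .$$

Integrating over $b\in[0,1/2]$,

$$\frac{\mathbb EX_t^3}{12}\le\mathbb E\int_{z_t}^{1/2}W(\theta_t-b)\,db\le\frac{33}2M\varepsilon .$$

By Jensen's inequality, $\mathbb EX_t\le6(M\varepsilon)^{1/3}$. Since $\xi_{t+1}$ is independent of $X_t$,

$$\mathbb E[z_T+X_T]\le6(sT+1)(M\varepsilon)^{1/3},$$

which is at most $1/4$ for small $c$. The variable $z_T+X_T$ is non-negative and at least $\min(\theta_T,1/2)$. Markov's inequality gives $\mathbb P(\theta_T\ge1/2)\le1/2$. □

### A.4 Rate and stability of Algorithm 1

Translate so that $\theta^\star=0$. First consider one epoch, continued without interruption, and note that $r\le1/4$. If $S(y_k)=0$, the gradient vanishes and we set $\bar G_k=0$ for the analysis. Write $\mathbb E_k$ for the expectation given everything before batch $k$. Put

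$$v_k=x_k-x_{k-1},\qquad p_k=qx_k+(k-1)v_k,\qquad H_k=\delta(x_k)+\frac{\|v_k\|^2}{2r},$$

$$\Phi_0=\frac{q^2\|x_0\|^2}{2r},\qquad\Phi_k=(k-1+q)^2\delta(x_k)+\frac{\|p_k\|^2}{2r}+\frac{(k-1)^2}rH_k\quad(k\ge1).$$

These energies follow Chambolle and Dossal [2015] and Su et al. [2016].

**Lemma A.4** (Energies). *On every problem, $H_k$ and $\Phi_k$ are supermartingales, and*

$$\delta(y_k)\le(1+r)H_k,\qquad q^2\|y_k\|^2\le2r(1+r)\Phi_k .$$

*Proof.* Let $g=\nabla\mathcal L(y_k)$. The batch size ensures $\mathbb E_k\|\bar G_k\|^2\le\frac32\|g\|^2$. Smoothness gives $\mathbb E_k\delta(x_{k+1})\le\delta(y_k)-r\|g\|^2+\frac34r^2\|g\|^2$. For $u$ known before the batch, convexity gives $\delta(y_k)\le\delta(u)+\langle g,y_k-u\rangle$. Expanding $\|x_{k+1}-u\|^2$ and using $\frac34(1+r)\le1$, we recover the inequality of Beck and Teboulle [2009] in expectation:

$$\mathbb E_k\Big[\delta(x_{k+1})+\frac{\|x_{k+1}-u\|^2}{2r}\Big]\le\delta(u)+\frac{\|y_k-u\|^2}{2r}.$$

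Taking $u=x_k$ gives $\mathbb E_kH_{k+1}\le H_k$, and also

$$k^2\,\mathbb E_kH_{k+1}\le(k-1)^2H_k+(2k-1)\delta(x_k).\tag2$$

Taking $u=\frac k{k+q}x_k$ and multiplying by $(k+q)^2$ gives

$$\mathbb E_k\Big[(k+q)^2\delta(x_{k+1})+\frac{\|p_{k+1}\|^2}{2r}\Big]\le k(k+q)\delta(x_k)+\frac{\|p_k\|^2}{2r}.\tag3$$

For $k=0$, (3) reads $\mathbb E_0\Phi_1\le\Phi_0$. For $k\ge1$, add $1/r$ times (2) to (3). Since $2/r=q-2$, we have $k(k+q)+(2k-1)/r\le(k-1+q)^2$, so $\mathbb E_k\Phi_{k+1}\le\Phi_k$.

Next, $\|y_k-x_k\|\le\|v_k\|$ and $\|\nabla\mathcal L\|^2\le2\delta$, so

$$\delta(y_k)\le\delta(x_k)+\sqrt{2\delta(x_k)}\,\|v_k\|+\tfrac12\|v_k\|^2\le(1+r)H_k .$$

Finally, $qy_k=p_k-\frac k{k+q}(k-1)v_k$. Hence $q^2\|y_k\|^2\le(1+r)\big(\|p_k\|^2+(k-1)^2\|v_k\|^2/r\big)\le2r(1+r)\Phi_k$. □

**Lemma A.5** (One epoch). *On a problem of $\mathcal P$, let $y$ be the last query of an epoch whose length is uniform in $\{1,\dots,n\}$. Let $\Delta=\mathbb E\,\delta(x_0)$ and $R^2=\mathbb E\|x_0\|^2$. Then $\mathbb E\|y\|^2\le(1+r)R^2$ and, for every integer $m\ge1$,*

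$$\mathbb E\,\delta(y)\le\frac{4R^2}{(rm)^2}+3\sigma R\sqrt{\frac mn}+\frac{8(1+\alpha)m}n\,\Delta .$$

*Proof.* For a bounded stopping time $K$, Lemma A.4 and optional stopping give

$$\mathbb E\,\delta(y_K)\le(1+r)\Delta,\qquad\mathbb E\|y_K\|^2\le(1+r)R^2,$$

$$\mathbb E\big[\delta(y_K)\mathbf 1_{K>m}\big]\le\frac{r(1+r)\,\mathbb E\Phi_0}{m^2}\le\frac{4R^2}{(rm)^2}.$$

Query $t$ of the epoch belongs to batch $K(t)=\min\{k:n_0+\dots+n_k\ge t\}$. This is a bounded stopping time, because $n_k$ is determined by $y_k$. The bound on $\mathbb E\|y\|^2$ follows, and batches $k>m$ contribute at most $4R^2/(rm)^2$ to $\mathbb E\,\delta(y)$.

For the other batches, let $\hat n_k=\#\{t\le n:K(t)=k\}$, $g_k=\nabla\mathcal L(y_k)$ and $\lambda>0$. We have

$$\hat n_k\le3(1+\alpha)+\frac{2\sigma^2}{\|g_k\|^2},\qquad\delta(y_k)-\lambda\le\|g_k\|\|y_k\|-\lambda\le\frac{\|g_k\|^2\|y_k\|^2}{4\lambda}.$$

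Therefore $\hat n_k(\delta(y_k)-\lambda)\le3(1+\alpha)\delta(y_k)+\sigma^2\|y_k\|^2/(2\lambda)$. This also holds if $g_k=0$, as then $\delta(y_k)=0$. Since $(m+1)(1+r)\le5m/2$,

$$\frac1n\,\mathbb E\sum_{k\le m}\hat n_k\,\delta(y_k)\le\lambda+\frac{5m}{2n}\Big(3(1+\alpha)\Delta+\frac{\sigma^2R^2}{2\lambda}\Big).$$

Optimize over $\lambda$. □

*Proof of Theorem 3.* We have $\sum_jr_j\le\frac14+2(\frac{\pi^2}6-\frac54)<\log3$. So $P_j=\prod_{i\ge j}(1+r_i)\le3$.

*Stability.* Condition on all epoch lengths and list the batches in chronological order. Attach the value $U=P_jH_k$ to batch $k$ of epoch $j$. By Lemma A.4, $U\ge\delta(y_k)$.

Whether a batch ends its epoch is determined before it is drawn. If it does not, $U$ does not increase in conditional expectation. If it does, the next value is $P_{j+1}\delta(y_k)\le U$. So $U$ is a non-negative supermartingale that starts at no more than $3\Delta_0$ and dominates the queried excess loss. Optional stopping and Ville's inequality give the two stability bounds.

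*Rate.* Let $\Delta_j$ be the expected excess loss at the start of epoch $j$. By Lemma A.5, $R^2\le3$ in every epoch. Put

$$t_j=r_j2^j,\qquad B(t)=\frac{(1+\alpha)^2}{t^2}+\Big(\frac{\sigma^2}t\Big)^{2/5},\qquad u=\min\Big\{\frac{t_j}{400(1+\alpha)},\Big(\frac{t_j}{\sigma^2}\Big)^{1/5}\Big\}.$$

Then $u^{-2}\le400^2B(t_j)$ and $\sigma\sqrt{u/t_j}\le B(t_j)$. If $u\ge1$, take $m=\lfloor u/r_j\rfloor$, so that $u/2\le r_jm\le u$. Lemma A.5 yields

$$\Delta_{j+1}\le C_0B(t_j)+\Delta_j/50$$

for a universal $C_0$. If $u<1$, which includes the case $j=0$, smoothness gives $\Delta_{j+1}\le3/2\le C_0B(t_j)$.

Since $t_j\le5t_{j-1}$, we have $B(t_{j-1})\le25B(t_j)$. By induction, $\Delta_{j+1}\le2C_0B(t_j)$ for all $j$.

Epochs $0,\dots,j_T$ make at most $T$ queries, so $\theta_T$ belongs to a later epoch. Optional stopping for $U$ gives $\mathbb E\,\delta(\theta_T)\le3\Delta_{j_T+1}$. Conclude with $t_{j_T}\ge T/(4\Lambda)$. □

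### A.5 Certified trust regions

We now prove Theorem 4. The method repeatedly minimizes over a small ball, as in the unaccelerated scheme discussed by Carmon et al. [2020]. It uses the stability ratio to certify its moves at any noise level. Set

$$\ell=(M\varepsilon)^{1/p},\qquad\gamma=10^{-4}\varepsilon,\qquad n=\lceil324\sigma^2/\gamma^2\rceil,$$

$$N=\Big\lceil\frac2\ell\log\frac1\gamma\Big\rceil,\qquad J=\Big\lceil\log_2\frac2\gamma\Big\rceil,\qquad m=\Big\lceil8\log\frac{N(J+1)}\gamma\Big\rceil .$$

The hypotheses give $\gamma\le\ell\le1$, $\ell^3\le M\varepsilon$, $N\ge4/\ell$ and $\gamma\le\sigma^2$.

A *test* at $y$ computes $m$ means of $n$ queries each. It selects the mean $\hat g$ at the centre of the smallest ball containing more than half of the means [Nemirovski and Yudin, 1983, Hsu and Sabato, 2016]. Let $\omega=6\sqrt{(1/S(y)-1)/n}$. The test returns $\hat g$ if $\omega\le1/2$ and $2\omega\|\hat g\|\le\gamma$, and *abstains* otherwise.

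**Lemma A.6** (Certified gradients). *Let $g=\nabla\mathcal L(y)$. With probability at least $1-e^{-m/8}$, both of the following hold. On any problem, a returned estimate satisfies $\|\hat g-g\|\le\gamma$. On a problem of $\mathcal P$, the test abstains only if $\|g\|\le\gamma$.*

*Proof.* If $S(y)=0$, then $g=0$ and the test abstains. Otherwise the variance is $V=(1/S(y)-1)\|g\|^2$. By the Chebyshev and Hoeffding inequalities, with the stated probability more than half of the means lie within $2\sqrt{V/n}$ of $g$. The selected ball then has radius at most $4\sqrt{V/n}$ and contains one of these means. So $\|\hat g-g\|\le6\sqrt{V/n}=\omega\|g\|$.

If $\hat g$ is returned, then $\|g\|\le2\|\hat g\|$, and the error is at most $2\omega\|\hat g\|\le\gamma$. On $\mathcal P$ we have $\omega\|g\|\le\gamma/3$. If $\omega\le1/2$, then $2\omega\|\hat g\|\le3\omega\|g\|\le\gamma$ and the test returns. If $\omega>1/2$, then $\|g\|\le\gamma$. □

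**Algorithm 2.** Start from the centre $x=\theta_0$ and run at most $N$ phases, each as follows.

1. Let $\mathcal B$ be the intersection of the closed balls $B(\theta_0,1)$ and $B(x,\ell)$. From $y_0=x$, run $n$ steps of SGD projected on $\mathcal B$, with step-size $\eta=\gamma\ell/(2\sigma^2)\le1/2$. Draw $z$ uniformly from $y_1,\dots,y_n$.
2. Bisect $[u^-,u^+]=[0,1]$ a total of $J$ times. At the midpoint $u$, test $x+u(z-x)$. Set $u^-=u$ if the test returns $\hat g$ with $\langle\hat g,z-x\rangle\le-\gamma\ell$, and set $u^+=u$ otherwise. Let $x'=x+u^-(z-x)$.
3. Test $z$. The *charge* of the phase is $(\langle\hat g,z-x\rangle+\gamma\ell)_+$, or $+\infty$ if the test abstains. Move the centre to $x'$. Stop if the total charge exceeds $NM\varepsilon/4$.

Each phase makes $Q=n+nm(J+1)$ queries. Before the first phase, the method waits at $\theta_0$ for a number of queries uniform in $\{0,\dots,NQ-1\}$. After the last phase, it stays at its final centre. It has finished by time $T=2NQ=O(\ell^{-1}\nu\log^3\kappa)$.

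*Proof of Theorem 4.* Let $\mathcal G$ be the event that every test satisfies the conclusions of Lemma A.6. Then $\mathbb P(\mathcal G)\ge1-\gamma$. In each phase, let $\phi(u)=\delta(x+u(z-x))$.

*Path-stability.* On $\mathcal G$, either $u^-=0$ or $\phi'(u^-)\le0$. By convexity $\delta(x')\le\delta(x)$, so every centre has $\delta\le\Delta_0$. Smoothness gives, for all $x$ and $y$,

$$\delta(y)\le2\delta(x)+\|y-x\|^2.\tag4$$

On $\mathcal G$, every query therefore has $\delta\le2\Delta_0+\ell^2$. For $p=2$, this is at most $M(\Delta_0+\varepsilon)$.

*Mean-stability.* The function $\psi=(\delta-2\Delta_0)_+$ is convex, and by (4) it is at most $1$ at every query. On $\mathcal G$, it vanishes at the centres. On the same event, $\psi(z)\le\ell^2$ by (4), and $\psi(z)$ is at most the charge by convexity of $\delta$. The phases before the last have total charge at most $NM\varepsilon/4$. Hence

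$$\mathbb E\sum_{\text{phases}}\big(\psi(x)+\psi(z)\big)\le NM\varepsilon/4+\ell^2+2N\gamma .\tag5$$

The point $z$ is uniform among the SGD iterates, and all tests lie on the segment $[x,z]$. So the expected sum of $\psi$ over the queries of all phases is at most $Q$ times the left side of (5). The independent delay places any given query at time $t$ with probability at most $1/(NQ)$. The final centre contributes at most $\gamma$. For every $t$, using $\ell^2/N\le\ell^3/4$,

$$\mathbb E\,\psi(\theta_t)\le M\varepsilon/4+\ell^2/N+3\gamma\le M\varepsilon .$$

Thus $\mathbb E\,\delta(\theta_t)\le2\Delta_0+M\varepsilon\le M(\Delta_0+\varepsilon)$.

*Accuracy on $\mathcal P$.* Let $x^\circ$ minimize $\delta$ on $\mathcal B$, and let $\chi=\delta(z)-\delta(x^\circ)\ge0$. Let $G$ be the sample used at $y_i$, and $\zeta=\nabla\mathcal L(y_i)-G$. Smoothness, convexity and the projection inequality give

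$$\delta(y_{i+1})-\delta(x^\circ)\le\frac{\|y_i-x^\circ\|^2-\|y_{i+1}-x^\circ\|^2}{2\eta}-\frac{1-\eta}{2\eta}\|y_{i+1}-y_i\|^2+\langle\zeta,y_{i+1}-x^\circ\rangle .$$

As $\eta\le1/2$, the last two terms sum to at most $\eta\|\zeta\|^2+\langle\zeta,y_i-x^\circ\rangle$. Summing over $i$, conditionally on the start of the phase,

$$\mathbb E\chi\le\frac{\ell^2}{2\eta n}+\eta\sigma^2\le\gamma\ell .$$

On $\mathcal G$, either $u^+=1$ or $\phi'(u^+)\ge-2\gamma\ell$, so $\phi(u^+)\le\phi(1)+2\gamma\ell$. Also $|\phi'|\le2\ell$ and $u^+-u^-\le\gamma/2$. Finally, $x+\frac\ell2(\theta^\star-x)\in\mathcal B$. Together these give

$$\delta(x')\le\delta(z)+3\gamma\ell\le(1-\ell/2)\,\delta(x)+\chi+3\gamma\ell .\tag6$$

On $\mathcal G$, the run ends in one of three ways.

- *The test at $z$ abstains.* Then $\delta(z)\le2\|\nabla\mathcal L(z)\|\le2\gamma$, and the final centre has $\delta\le5\gamma\le\varepsilon$.
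- *All $N$ phases are run.* Unroll (6), setting $\chi=0$ for any phase not run. The final excess loss is bounded by a non-negative variable of mean at most $\frac12e^{-N\ell/2}+8\gamma\le9\gamma$. This variable exceeds $\varepsilon$ with probability at most $10^{-3}$.
- *Finite charges exceed the budget.* For $u=\sqrt{\gamma/\ell}\le1$, the point $z-u(z-x)$ lies in $\mathcal B$. Smoothness then gives $\langle\nabla\mathcal L(z),z-x\rangle\le\chi/u+u\ell^2/2$. A finite charge is thus at most $\chi/u+u\ell^2/2+2\gamma\ell$, whose mean is at most $\frac72\sqrt{\gamma\ell^3}\le0.035\,M\varepsilon$. By Markov's inequality, this ending has probability at most $0.14$.

The total failure probability is at most $\gamma+10^{-3}+0.14<1/4$. □
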